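# Characteristic Polynomials of Sample Covariance Matrices: The Case of a Single Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the second-order correlation function of the characteristic polynomial can be recovered from one realization of a sample covariance matrix, by averaging over the spectral variable instead of the ensemble. The data matrices have both dimensions of order $N$ and i.i.d. entries with finite moments of all orders. The average is taken over a bulk interval whose length, measured in mean spacings, tends to infinity. For complex entries with i.i.d. real and imaginary parts, the normalized average converges in probability to the sine kernel, for every such sequence of intervals. For real entries and intervals of length at most $N^{1/5}$, it is tight, but all its limit points are random. Their mean logarithmic growth along the imaginary axis involves the exponent $2\sqrt2-1$, whereas the ensemble average has the exponent $2$.

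## 1. Introduction

Averages of products of characteristic polynomials lead to the same kernels as the local statistics of the eigenvalues, see e.g. [BH, Kö1, Kö2, Sh]. Local eigenvalue statistics can also be observed in a single large matrix, by averaging along its spectrum. We investigate whether this is true of the characteristic polynomial as well. We consider the following two ensembles.

**Complex Sample Covariance Matrices ($\beta=2$).** Fix a law $Q$ on $\mathbb R$ with mean $0$, variance $1/2$ and finite moments of all orders. The real and imaginary parts of the entries of the $n\times m$ matrix $X$ are independent with law $Q$, and $Z:=X^*X$.

**Real Sample Covariance Matrices ($\beta=1$).** Fix a law $Q$ on $\mathbb R$ with mean $0$, variance $1$ and finite moments of all orders. The entries of the $n\times m$ matrix $X$ are independent with law $Q$, and $Z:=X^TX$.

Throughout, $m\le n=N\to\infty$ with $m/n\to\gamma\in(0,1]$. We put $\alpha:=n-m$, $\xi_*:=(1-\sqrt\gamma)^2$ and $\xi^*:=(1+\sqrt\gamma)^2$. The weighted characteristic polynomial is
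$$\psi(z):=z^{\alpha/2}e^{-z/2}\det(z-Z),\qquad \operatorname{Re}z>0 .$$
For $x/N$ in a compact subset of $(\xi_*,\xi^*)$, $N$ large and $s\in\mathbb C$, let
$$\rho(x):=\frac{\sqrt{4nm-(x-n-m)^2}}{2\pi x},\qquad x_s:=x+\frac{s}{2\rho(x)} .$$
Here $\rho$ is the Marčenko–Pastur prediction for the number of eigenvalues of $Z$ per unit length, and it is of order $1$. For real $s$, the points $x_s$ and $x_{-s}$ are $|s|$ mean spacings apart.

Kösters [Kö1, Kö2] determined the second-order correlation function, assuming only four moments. For $x=N\xi$ with $\xi\in(\xi_*,\xi^*)$, and with $\rho(x)$ replaced by its limit, his results give
$$\frac{\mathbb E\,\psi(x_s)\psi(x_{-s})}{\mathbb E\,\psi(x)^2}\longrightarrow\mathbb S_\beta(s),\tag{1.1}$$
where
$$\mathbb S_2(s):=\frac{\sin\pi s}{\pi s},\qquad \mathbb S_1(s):=\frac{3(\sin\pi s-\pi s\cos\pi s)}{(\pi s)^3}.$$
Shcherbina [Sh] obtained the correlation functions of all even orders in the complex case.

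We replace the expectations in (1.1) by integrals. Let $K\subset(\xi_*,\xi^*)$ be a compact interval, let $I=I_N\subset NK$ be non-random intervals, and set
$$A(s):=\int_I\psi(x_s)\psi(x_{-s})\,dx,\qquad R_N(s):=\frac{A(s)}{A(0)} .\tag{1.2}$$
The question is whether $R_N\to\mathbb S_\beta$ when $|I_N|\to\infty$.

The agreement of spectral and ensemble averages is known in physics as ergodicity. For the invariant ensembles it has been studied through variance estimates by Pandey [Pa], Pluhař and Weidenmüller [PW], and Braun and Haake [BrH]. Such estimates are not suited to (1.2). The logarithm of $\psi(x)^2$ has a variance of order $\log N$, so the expectations in (1.1) come from rare matrices and the integrals in (1.2) from rare points $x$.

The appropriate picture is the one of Fyodorov and Keating [FK], in which $\log\psi^2$ is a logarithmically correlated field. In this picture, $\psi^2dx$ lies exactly at the freezing transition when $\beta=2$, and in the frozen phase when $\beta=1$. Rigorous results in this direction concern subcritical multiplicative chaos for invariant Hermitian ensembles [BWW], the maximum for Wigner matrices [BLZ], and the critical chaos of the circular $\beta$-ensemble [LNPZ]. I am not aware of an earlier result on (1.2), even for Gaussian entries.

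The function $R_N$ is holomorphic on any given disc once $N$ is large. Tightness and convergence in distribution will refer to locally uniform convergence on $\mathbb C$. The results are the following.

**Theorem 1.1.** *Consider complex sample covariance matrices as above, and let $I_N\subset NK$ with $|I_N|\to\infty$. Then, for every $S>0$,*
$$\sup_{s\in\mathbb C,\ |s|\le S}\Big|R_N(s)-\frac{\sin\pi s}{\pi s}\Big|\longrightarrow0\qquad\text{in probability.}$$

**Theorem 1.2.** *Consider real sample covariance matrices as above, and let $I_N\subset NK$ with $|I_N|\to\infty$ and $|I_N|\le N^{1/5}$. Then $(R_N)$ is tight. Every subsequential limit in distribution is a random entire function $R$ with the following properties.*

*(a) Uniformly in $t\ge1$,*
$$\mathbb E\log R(it)=\pi t-(2\sqrt2-1)\log t+O(1).\tag{1.3}$$

*(b) $R$ is not almost surely equal to a non-random function.*

*In particular, no subsequence of $(R_N)$ converges in probability to a non-random function on a real interval.*

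For comparison with (1.3), we have $\log\mathbb S_1(it)=\pi t-2\log t+O(1)$. Thus a single complex matrix exhibits its ensemble correlation function, while a single real matrix does not, at least on intervals of length up to $N^{1/5}$. Theorem 1.1 allows macroscopic intervals as well as intervals which grow arbitrarily slowly. I expect the bound $N^{1/5}$ in Theorem 1.2 to be unnecessary and the limit law to be unique, but neither is proved here. The moment assumption is stronger than that of [Kö2], because the proofs use the local Marčenko–Pastur law.

Section 2 contains the proofs of both theorems, based on four auxiliary estimates. These estimates are established in Section 3.

## 2. The Proofs of Theorems 1.1 and 1.2

Put $\theta:=2/\beta$. Let $X_e$, $1\le e\le\beta nm$, be the real coordinates of $X$, and let $\partial_e$ be the corresponding derivatives. The Ornstein–Uhlenbeck generator and its bilinear form are
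$$\mathcal LF:=\frac12\sum_e\big(\beta^{-1}\partial_e^2F-X_e\partial_eF\big),\qquad \Gamma(F,F'):=\frac1{2\beta}\sum_e\partial_eF\,\partial_eF' .$$
Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $Z$, and let $\mu:=\frac\alpha2\delta_0+\sum_j\delta_{\lambda_j}$. For non-real $z$, put
$$\ell(z):=\log\psi(z)=-\frac z2+\int\log(z-\lambda)\,\mu(d\lambda),\qquad u(z):=\ell'(z).$$
We start from two exact identities, which are a form of the loop equations.

**Proposition 2.1.** *For every $X$, and with $\rho^2$ extended as a rational function,*
$$\mathcal L\ell(z)=-z\big(u(z)^2+\pi^2\rho(z)^2\big)+(\theta-1)\big((zu(z))'+\tfrac12\big),\tag{2.1}$$
$$\Gamma(\ell(z),\ell(w))=-\theta\Big(\frac{zu(z)-wu(w)}{z-w}+\frac12\Big).\tag{2.2}$$

*Proof.* Simple non-zero singular values of $X$ have orthonormal gradients. Hence $\Gamma(\lambda_j,\lambda_k)=\theta\lambda_j\delta_{jk}$ for generic $X$, and
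$$\Gamma(\ell(z),\ell(w))=\theta\sum_j\frac{\lambda_j}{(z-\lambda_j)(w-\lambda_j)} .$$
This is (2.2), and it extends to all $X$ by continuity.

By the Cauchy–Binet formula, the $k$th elementary symmetric function $e_k$ of the eigenvalues is the sum of the squared moduli of the $k\times k$ minors of $X$. Therefore $\mathcal Le_k=(n-k+1)(m-k+1)e_{k-1}-ke_k$. For $P(z):=\det(z-Z)$, this says that $\mathcal LP=-zP''-(\alpha+1-z)P'-mP$, or equivalently
$$\mathcal L\psi=-z\psi''-\psi'-\big(\pi^2z\rho(z)^2+\tfrac12\big)\psi .$$
Now use $\mathcal L\ell=\mathcal L\psi/\psi-\Gamma(\ell,\ell)$. ∎

The idea of the proofs is as follows. Up to a factor and a derivative in $x$, the generator acts on $\psi(x_s)\psi(x_{-s})$ approximately as $\partial_s^2+2\theta s^{-1}\partial_s+\pi^2$. This operator annihilates $\mathbb S_\beta$. When we integrate by parts in the matrix entries, the random denominator in (1.2) produces an additional term. It measures the probability that two points sampled from the density $|\psi|^2$ lie close together. We control this term by a comparison with a Gaussian field.

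The comparison follows the interpolation method of Kahane [Ka]. The passage from free energies to two-point probabilities is familiar from spin glasses; see Arguin and Zindy [AZ] for logarithmically correlated fields. Related uses of the generator and of loop equations appear in [LLW, BMP, BoH].

**Conventions.** We always take $N$ sufficiently large. Constants may depend on $Q$, $K$ and the sequence $m=m_N$. They do not depend on $I$ or on the parameters $t,T,a,V$ below, unless we say so. Until the proofs of the theorems, $I$ is any subinterval of $NK$ with $|I|\ge1$.

Fix a compact interval $K'\subset(\xi_*,\xi^*)$ containing $K$ in its interior. On $NK'$ we have $\rho\asymp1$, $\rho'=O(N^{-1})$ and $\rho''=O(N^{-2})$. Choose $c_0\le\frac12$ such that $2c_0\le1/(2\rho)\le1/(2c_0)$ there, and let
$$\mathcal D:=\{z:\ \operatorname{Re}z\in NK',\ c_0/8\le|\operatorname{Im}z|\le N^{1/4}\}.$$

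Since $\mu$ is positive, $\operatorname{Im}u\le0$ in the upper half-plane, and
$$|u'(z)|\le\int\frac{\mu(d\lambda)}{|z-\lambda|^2}\le\frac{|u(z)|}{|\operatorname{Im}z|}.\tag{2.3}$$
By Gronwall's inequality, $|u(z)|\asymp|u(w)|$ whenever $z$ and $w$ are at bounded hyperbolic distance in the same half-plane. It follows that, for $z,w\in\mathcal D$ and $k=0,1,2$,
$$\big|\Gamma(\ell(z),\ell^{(k)}(w))\big|\le\frac{CN}{|\operatorname{Im}w|^{k}}\cdot\frac{1+|u(z)|+|u(w)|}{|\operatorname{Im}z|+|z-w|}.\tag{2.4}$$
For $k=0$, use (2.2) directly if $|z-w|\ge|\operatorname{Im}z|/2$, and together with (2.3) otherwise. For $k=1,2$, apply Cauchy's formula on the circle of radius $|\operatorname{Im}w|/4$ around $w$.

**Gibbs measures.** For $x\in I$ and $1\le t\le N^{1/5}$, let
$$h_t(x):=\log|\psi(x_{it})|^2-\pi t,\qquad M_t:=\int_Ie^{h_t(x)}dx=e^{-\pi t}A(it).$$
We consider the probability measures on $I$ with density proportional to $e^H$, where
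$$H=V+a_1h_{t_1}+a_2h_{t_2},\qquad |a_1|,|a_2|\le1,\quad 1\le t_1,t_2\le N^{1/5},\tag{2.5}$$
and $V$ is any non-random continuous real function. We write $\langle\cdot\rangle$ for the average over independent points $x,y$ drawn from such a measure, and $\langle\cdot\rangle_t$ when $H=h_t$.

The deviation of $u$ from its typical value is measured by
$$v_t(x):=\sup\big\{|u(z)+i\pi\rho(x)|:\ |\operatorname{Re}z-x|\le t/c_0,\ \ c_0t\le\operatorname{Im}z\le t/c_0\big\}.$$
The rectangle in this definition contains the disc of radius $\frac12\operatorname{Im}x_{it}$ around $x_{it}$. It also contains all points $y_{it}$ with $|y-x|\le2t$.

Finally, let
$$W:=\frac1{\sqrt N}\begin{pmatrix}0&X\\X^*&0\end{pmatrix},\qquad G(z):=\big(W-\sqrt{z/N}\big)^{-1},\qquad \Lambda:=1+\sup_{z\in\mathcal D}\max_{j,k}|G_{jk}(z)| .$$
We call a smooth function $F$ of $X$ *admissible* if, for all $X$ and $e$,
$$|\partial_e^kF|\le CN^{-k/2}\Lambda^C\qquad(k=0,1,2,3).$$
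If this holds for $k=1,2,3$, we say that $F$ has an *admissible gradient*.

The next four lemmas are proved in Section 3.

**Lemma 2.2.** *For all $p,\varepsilon>0$ we have $\mathbb E\Lambda^p=O_{p,\varepsilon}(N^\varepsilon)$. If $z\in\mathcal D$ has distance at least $c_0/4$ from $\partial\mathcal D$, then $\ell(z)$ has an admissible gradient, and $u(z)$, $u'(z)$ are admissible. Gibbs averages of admissible functions are admissible. If $F(x)$ is admissible and $L(x)$ has an admissible gradient, uniformly in $x\in I$, then*
$$\mathbb E\Big\langle F(x)\mathcal LL(x)+\Gamma(L(x),F(x))+F(x)\,\Gamma\big(L(x),H(x)-H(y)\big)\Big\rangle=O_\varepsilon(N^{1/2+\varepsilon}).\tag{2.6}$$

**Lemma 2.3.** *For every $H$ as in (2.5) and $1\le t\le N^{1/5}$, we have $\mathbb E\langle v_t^2+v_t^4\rangle\le Ct^{-2}$.*

**Lemma 2.4.** *For every $S\ge1$, we have $\mathbb E\big(\log\sup_{|s|\le S}|R_N(s)|\big)^4\le C_S$. Moreover, $R_N(it)\ge1$ for real $t$.*

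Fix a smooth, even, non-negative, positive definite function $\chi$ with $\chi(0)=1$ and support in $[-1,1]$. Let $g_\tau$ be the centered stationary Gaussian process with covariance
$$\mathbb E\,g_\tau(0)g_\tau(x)=\int_0^\tau\chi(e^\sigma x)\,d\sigma=\min\{\tau,\log_+(1/|x|)\}+O(1).\tag{2.7}$$

**Lemma 2.5.** *Let $\Phi(\tau):=\mathbb E\log\int_0^1\exp(\sqrt{2\theta}\,g_\tau(x))\,dx$. As $\tau\to\infty$,*
$$\Phi(\tau)=\begin{cases}\tau-\frac12\log\tau+O(1),&\beta=2,\\[2pt](2\sqrt2-1)\tau-\frac3{\sqrt2}\log\tau+O(1),&\beta=1.\end{cases}$$

We first show that $h_t$ obeys the Gaussian integration by parts formula, with an error which stays bounded however many scales are involved.

**Proposition 2.6.** *Let $1\le t\le T\le N^{1/5}$, and put*
$$\tau:=\log(T/t),\qquad Y:=h_t-h_T,\qquad d(x,y):=\min\{\tau,\log_+(|x-y|/t)\}.$$
*If $H=V+h_T+aY$ with $0\le a\le1$, then*
$$\mathbb E\langle Y\rangle=2\theta a\,\mathbb E\langle d(x,y)\rangle+O(1).$$

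*Proof.* Let $\kappa(x):=(4\pi x\rho(x)^2)^{-1}$, which is of order $1/N$. We claim that, for $1\le s,r\le N^{1/5}$ and every $H$ as in (2.5),
$$\mathbb E\langle\partial_sh_s\rangle=-\mathbb E\big\langle\kappa(x)\,\Gamma\big(h_s(x),H(x)-H(y)\big)\big\rangle+O(s^{-2}),\tag{2.8}$$
and that, with $\delta:=r+|x-y|$,
$$\kappa(x)\,\Gamma(h_s(x),h_r(y))=2\theta\,\partial_s\log|x_{is}-y_{-ir}|+O\Big(\frac{v_s(x)}s+\frac{v_r(y)\,\delta}{(s+\delta)^2}+\frac{\Lambda}{N^{4/5}}\Big).\tag{2.9}$$

Assume this for the moment. We have $Y=-\int_t^T\partial_sh_s\,ds$ and $H=V+ah_t+(1-a)h_T$. Insert (2.9), with $r\in\{t,T\}$, into (2.8) and integrate over $s$. Since $\int_0^\infty\delta(s+\delta)^{-2}ds=1$, Lemmas 2.2 and 2.3 show that the error terms contribute $O(1)$. The main term of (2.9) integrates to
$$2\theta\log\frac{T+r+|x-y|}{t+r+|x-y|}+O(1).$$
This is $O(1)$ for $r=T$, and it is $2\theta(\tau-d(x,y))+O(1)$ for $r=t$. The proposition follows.

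To prove (2.8), write $z=x_{is}$, $\rho=\rho(x)$ and $u(z)=-i\pi\rho+\omega$. Then $\partial_sh_s(x)=-\operatorname{Im}\omega/\rho$. Also $|\omega|\le v_s(x)$, and $|u'(z)|\le Cv_s(x)/s$ by Cauchy's estimate. As $z=x+O(N^{1/5})$, (2.1) gives
$$\mathcal Lh_s(x)=-2x\operatorname{Re}(\omega^2-2i\pi\rho\,\omega)+O\big(N|u'(z)|+N^{1/5}\Lambda^2\big).$$
Hence $\kappa\mathcal Lh_s=\partial_sh_s+O(v_s^2+v_s/s+N^{-4/5}\Lambda^2)$. Now apply (2.6) with $F=N\kappa$ and $L=h_s$, divide by $N$, and use Lemma 2.3 and $N^{-1/2+\varepsilon}\le s^{-2}$.

To prove (2.9), write in addition $w=y_{ir}$ and $u(w)=-i\pi\rho+\omega'$, still with $\rho=\rho(x)$. Then $|\omega'|\le v_r(y)+C|x-y|/N$. By (2.2),
$$\Gamma(h_s(x),h_r(y))=-2\theta x\operatorname{Re}\Big[\frac{u(z)-u(w)}{z-w}+\frac{u(z)-\overline{u(w)}}{z-\bar w}\Big]+O(N^{1/5}\Lambda).$$
The real part on the right equals $-4\pi\rho^2\,\partial_s\log|z-\bar w|+\mathcal E$, where
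$$\mathcal E=\operatorname{Re}\Big[\frac{\omega-\omega'}{z-w}+\frac{\omega-\overline{\omega'}}{z-\bar w}\Big]=\operatorname{Re}\Big[\frac{\omega}{z-w}+\frac{\omega}{z-\bar w}-\frac{2\omega'(x-w)}{(z-w)(\bar z-w)}\Big].$$
If $|z-w|\le\frac14\operatorname{Im}z$, the first expression and Cauchy's estimate give $|\mathcal E|\le Cv_s(x)/s$. Otherwise $|z-w|\asymp|\bar z-w|\asymp s+\delta$ and $|x-w|\asymp\delta$, so the second expression gives
$$|\mathcal E|\le C\Big(\frac{v_s(x)}s+\frac{v_r(y)\,\delta}{(s+\delta)^2}+\frac1N\Big).$$
This proves (2.9). ∎

**Proposition 2.7.** *Let $1\le t\le T\le\min\{|I|,N^{1/5}\}$ and $\tau=\log(T/t)$. Then*
$$\mathbb E\log(M_t/M_T)\ge\Phi(\tau)-C.$$
*If $T=|I|$, then $\mathbb E\log(M_t/M_T)=\Phi(\tau)+O(1)$.*

*Proof.* Let $\nu(dx):=M_T^{-1}e^{h_T(x)}dx$, and let $g(x):=\sqrt{2\theta}\,g_\tau(x/T)$ be independent of $X$. Put
$$\varphi(a):=\mathbb E\log\int_I\exp\big(aY+\sqrt{1-a^2}\,g\big)\,d\nu,\qquad0\le a\le1.$$
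For $a<1$ we have $\varphi'(a)=\mathbb E\langle Y\rangle-a(1-a^2)^{-1/2}\,\mathbb E\langle g\rangle$. Gaussian integration by parts and (2.7) give
$$\mathbb E\langle g\rangle=\sqrt{1-a^2}\,\big(2\theta\,\mathbb E\langle d(x,y)\rangle+O(1)\big).$$
Apply Proposition 2.6 conditionally on $g$, with $V=\sqrt{1-a^2}\,g$. The main terms cancel, so $\varphi'=O(1)$. Thus
$$\mathbb E\log(M_t/M_T)=\mathbb E\log\int_Ie^g\,d\nu+O(1).\tag{2.10}$$

Divide $I$ into intervals $J$ with $T\le|J|\le2T$. Since $h_T'(y)=2\operatorname{Re}[u(y_{iT})(1+O(T/N))]$, the oscillation $o_J$ of $h_T$ on $J$ is at most $C(1+Tv_T(x))$, for every $x\in J$. By Lemma 2.3,
$$\mathbb E\sum_J\nu(J)\,o_J\le C\big(1+T\,\mathbb E\langle v_T\rangle_T\big)\le C.$$
By Jensen's inequality,
$$\log\int_Ie^g\,d\nu\ge\sum_J\nu(J)\Big(\log\Big(\frac1{|J|}\int_Je^g\,dx\Big)-o_J\Big).$$
Each logarithm on the right is independent of $\nu$ and has expectation at least $\Phi(\tau)-\log2$. With (2.10), this gives the lower bound. If $T=|I|$, then $\log\int e^gd\nu$ differs from $\log(T^{-1}\int_Ie^gdx)$ by at most $o_I$, which gives the second assertion. ∎

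We can now prove the two theorems. In both cases, Lemma 2.4 and Montel's theorem show that $(R_N)$ is tight and that its limit points are random entire functions.

*Proof of Theorem 1.1.* Here $\theta=1$. Fix $t\ge1$. In this proof, constants may depend on $t$. We will show that
$$\mathbb E\big\langle\mathbf 1\{|x-y|\le D\}\big\rangle_t\longrightarrow0\qquad\text{for every }D\ge t,\tag{2.11}$$
$$U:=\frac{A''(it)+2(it)^{-1}A'(it)+\pi^2A(it)}{A(it)}\longrightarrow0\qquad\text{in probability.}\tag{2.12}$$

These claims imply the theorem. By (2.12), any limit point $R$ almost surely satisfies $(sR)''+\pi^2sR=0$ at $s=it$ for all rational $t\ge1$, and hence on $\mathbb C$. Since $R$ is entire and $R(0)=1$, this forces $R=\mathbb S_2$.

We first prove (2.11). Fix a large number $T$. For large $N$ we have $T\le\min\{|I|,N^{1/5}\}$. In the notation of Propositions 2.6 and 2.7, the function
$$f(a):=\mathbb E\log\int_Ie^{aY}d\nu$$
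is convex, and $f(0)=0$. Proposition 2.6 gives $f'(a)\le2a\tau+C$, and so $f(a)\le a^2\tau+C$ on $[0,1]$. Proposition 2.7 and Lemma 2.5 give $f(1)\ge\tau-C\log\tau$. Therefore, for $0<\varepsilon<1$,
$$2\,\mathbb E\langle d(x,y)\rangle_t+C\ \ge\ f'(1)\ \ge\ \frac{f(1)-f(1-\varepsilon)}\varepsilon\ \ge\ (2-\varepsilon)\tau-\frac{C\log\tau}\varepsilon .$$
The choice $\varepsilon=\sqrt{(\log\tau)/\tau}$ yields $\mathbb E\langle\tau-d(x,y)\rangle_t\le C\sqrt{\tau\log\tau}$, with $C$ independent of $T$. The quantity $\tau-d(x,y)$ is non-negative, and it is at least $\tau-\log(D/t)$ when $|x-y|\le D$. Letting first $N\to\infty$ and then $T\to\infty$ proves (2.11).

We now prove (2.12). Write $h=h_t$ and $v=v_t$, evaluate $u,u'$ at $z=x_{it}$, and evaluate $\rho$ at $x$. Differentiating (1.2) gives $U=\langle q\rangle_t$, where
$$q(x):=\frac{\operatorname{Re}u'}{2\rho^2}-\frac{(\operatorname{Im}u)^2}{\rho^2}+\frac{2\operatorname{Im}u}{t\rho}+\pi^2,\qquad|q|\le C(1+v)^2.$$
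Since $h=\ell(z)+\ell(\bar z)-\pi t$, Proposition 2.1 yields
$$\mathcal Lh+\Gamma(h,h)=-2x\Big[\operatorname{Re}(u'+u^2)+\pi^2\rho^2+\frac{2\rho\operatorname{Im}u}t\Big]+O(\Lambda^2).$$
Moreover, $h'=2\operatorname{Re}u+O(\Lambda/N)$ and $h''=2\operatorname{Re}u'+O(\Lambda/N)$. Hence
$$2\pi\kappa\,\big(\mathcal Lh+\Gamma(h,h)\big)=-q-\frac{h''+h'^2}{4\rho^2}+O(\Lambda^2/N).\tag{2.13}$$

Let $p:=e^h/M_t$. The Gibbs average of the fraction in (2.13) is $b:=\int_Ip''/(4\rho^2)\,dx$. We claim that $\mathbb E|b|\to0$. Integrating by parts, $|b|$ is at most $C\langle1+v\rangle_t/N$ plus a constant times the values of $|p'|$ at the two endpoints of $I$. If $J\subset I$ is the unit interval at an endpoint, the value there is at most
$$\int_J(|p'|+|p''|)\,dx\le C\big\langle(1+v)^2\mathbf 1_J\big\rangle_t .$$
We have $\langle\mathbf 1_J\rangle_t^2\le\langle\mathbf 1\{|x-y|\le1\}\rangle_t$. So the claim follows from (2.11), Lemma 2.3 and the Cauchy–Schwarz inequality.

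Apply (2.6) with $H=L=h$ and the admissible function $F=2\pi N\kappa(x)\arctan U$. After division by $N$, (2.13) gives
$$\mathbb E\big[(U+b)\arctan U\big]=2\pi\,\mathbb E\Big\langle\kappa(x)\Big(\frac{\Gamma(h(x),U)}{1+U^2}-\Gamma(h(x),h(y))\arctan U\Big)\Big\rangle_t+o(1).$$
Here $\Gamma(h(x),U)$ is the Gibbs average over $y$ of
$$\Gamma(h(x),q(y))+(q(y)-U)\,\Gamma(h(x),h(y)).$$
By (2.4), the expectation on the right-hand side is therefore bounded in absolute value by
$$C\,\mathbb E\Big\langle\frac{(1+v(x)+v(y))^3}{1+|x-y|}\Big\rangle_t\le C\Big(\mathbb E\big\langle(1+|x-y|)^{-4}\big\rangle_t\Big)^{1/4},$$
where we have used Hölder's inequality and Lemma 2.3. This tends to $0$ by (2.11). Thus $\mathbb E[U\arctan U]\to0$, which proves (2.12). ∎

*Proof of Theorem 1.2.* Here $\theta=2$. We work along a subsequence on which $R_N\to R$ in distribution.

(a) Fix $t\ge1$. Apply Proposition 2.7 with $T=|I|$, once at height $1$ and once at height $t$. By Lemma 2.5, for large $N$,
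$$\mathbb E\log\frac{M_1}{M_t}=\Phi(\log T)-\Phi(\log T-\log t)+O(1)=(2\sqrt2-1)\log t+O(1),\tag{2.14}$$
with an implicit constant independent of $t$. We have
$$\log R_N(it)=\log R_N(i)+\pi(t-1)-\log(M_1/M_t).$$
By Lemma 2.4, $0\le\mathbb E\log R_N(i)\le C$, and the sequence $\log R_N(it)$ is uniformly integrable. This proves (1.3).

(b) For $1\le t\le N^{1/5}$, let
$$\sigma_N(t):=\frac1N\,\mathbb E\,\Gamma(\log M_t,\log M_t)=\frac1N\,\mathbb E\big\langle\Gamma(h_t(x),h_t(y))\big\rangle_t .$$
By (2.4) and Lemma 2.3, $0\le\sigma_N(t)\le C/t$. Suppose that $R$ is non-random. We will show that
$$\sigma_N(t)\longrightarrow0\qquad\text{for every }t\ge1.\tag{2.15}$$

This leads to a contradiction. By (2.9) with $y=x$ and $r=s=t$,
$$\kappa(x)\,\Gamma(h_t(x),h_t(x))=\frac2t+O\big(v_t(x)/t+N^{-4/5}\Lambda\big).$$
Also, $\kappa$ is constant on $I$ up to a factor $1+O(N^{-4/5})$. Hence (2.8) with $H=h_t$ gives
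$$\frac d{dt}\,\mathbb E\log\frac{M_t}{M_1}=\mathbb E\langle\partial_th_t\rangle_t=-\frac2t+O\big(\sigma_N(t)+t^{-2}\big).$$
By (2.15) and dominated convergence, $\mathbb E\log(M_1/M_t)=2\log t+O(1)$ for each fixed $t$ and large $N$, with a constant independent of $t$. For large $t$, this is incompatible with (2.14).

It remains to prove (2.15). Fix $r>t$. Since $R$ is non-random, $\log(M_t/M_r)$ converges in probability to a constant $c$. By Lemma 2.4, $L:=\log(M_t/M_r)-c$ tends to $0$ in $L^2$. The function $L$ is admissible, with constants depending on $r$ and $c$, because $|h_t-h_r|\le C_r\Lambda$ and $h_t,h_r$ have admissible gradients. So (2.6) with $F=L$ gives
$$\mathbb E\,\Gamma(L,L)=-\mathbb E[L\,\mathcal LL]+o(N).$$
By (2.1), (2.3) and (2.4),
$$|\mathcal L\log M_t|=\big|\big\langle\mathcal Lh_t(x)+\Gamma\big(h_t(x),h_t(x)-h_t(y)\big)\big\rangle_t\big|\le CN\langle1+v_t^2\rangle_t,$$
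and the same holds for $r$. Thus $N^{-1}\mathcal LL$ is bounded in $L^2$ by Lemma 2.3, and $N^{-1}\mathbb E\,\Gamma(L,L)\to0$. Consequently,
$$\sigma_N(t)\le2\sigma_N(r)+o(1)\le C/r+o(1).$$
Letting $r\to\infty$ proves (2.15), and hence (b).

The last assertion of the theorem follows from (b) and the identity theorem. ∎

## 3. Some Auxiliary Estimates

Here we prove Lemmas 2.2–2.5. We use two results from the literature. The first is a consequence of the delocalization and rigidity theorems of Bloemendal, Erdős, Knowles, Yau and Yin [BEKYY, Theorems 2.8 and 2.10, Remark 2.11].

**Proposition 3.1.** *Let $K''\subset(\xi_*,\xi^*)$ be a compact interval and $\varepsilon,D>0$. With probability $1-O(N^{-D})$, every unit subinterval of $NK''$ contains at most $N^\varepsilon$ eigenvalues of $Z$, and the normalized eigenvectors of $X^*X$ and $XX^*$ for the eigenvalues in $NK''$ have all entries bounded by $N^{-1/2+\varepsilon}$.*

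The second is due to Duplantier, Rhodes, Sheffield and Vargas [DRSV, Theorems 4 and 5] in the critical case, and to Madaule, Rhodes and Vargas [MRV, Theorem 2.2] in the supercritical case.

**Proposition 3.2.** *As $\tau\to\infty$, each of the random variables*
$$\tau^{1/2}e^{-\tau}\int_0^1e^{\sqrt2\,g_\tau(x)}dx,\qquad\tau^{3/\sqrt2}e^{-(2\sqrt2-1)\tau}\int_0^1e^{2g_\tau(x)}dx$$
*converges in distribution to an almost surely finite and positive limit.*

*Proof of Lemma 2.2.* Since $|\operatorname{Im}\sqrt{z/N}|\ge c/N$ on $\mathcal D$, we always have $\Lambda\le CN$. The eigenvalues of $W$ are $\pm\sqrt{\lambda_j/N}$ and $\alpha$ zeros. Choose $K''$ containing $K'$ in its interior, and consider the spectral decomposition of $G(z)$ on the event of Proposition 3.1. The eigenvalues $\sqrt{\lambda_j/N}$ with $\lambda_j\in NK''$ contribute at most
$$CN^{2\varepsilon}\sum_{\lambda_j\in NK''}|\lambda_j-z|^{-1}\le CN^{3\varepsilon}\log N$$
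to any entry. The other eigenvalues stay at distance at least $c$ from $\sqrt{z/N}$ and contribute $O(1)$.

Let $\Lambda_e\ge\Lambda$ be the supremum of $\Lambda$ when $X_e$ is replaced by any number in $[-|X_e|,|X_e|]$. On the same event, and if $|X_e|\le N^\varepsilon$ with $\varepsilon$ small, the resolvent identity gives $\Lambda_e\le2\Lambda$. As $\varepsilon$ and $D$ are arbitrary and $Q$ has all moments,
$$\max_e\mathbb E\Lambda_e^p=O_{p,\varepsilon}(N^\varepsilon)\qquad\text{for all }p,\varepsilon>0.\tag{3.1}$$

Next, $\psi(z)$ is a constant multiple of $e^{-z/2}\det(W-\sqrt{z/N})$. Therefore
$$u(z)=-\frac12-\frac{\operatorname{tr}G(z)}{2\sqrt{Nz}},\qquad\partial_e^k\ell(z)=(-1)^{k-1}(k-1)!\,\operatorname{tr}\big[(G(z)\,\partial_eW)^k\big]\quad(k\ge1).$$
The matrix $\partial_eW$ has two non-zero entries, both of modulus $N^{-1/2}$. So $|u|\le C\Lambda$ and $|\partial_e^k\ell|\le C_kN^{-k/2}\Lambda^k$ on $\mathcal D$. Cauchy's formula shows that $u$ and $u'$ are admissible. The function $H$ has an admissible gradient whatever $V$ is, so the assertion on Gibbs averages follows by iterating
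$$\partial_e\langle F\rangle=\big\langle\partial_eF(x)+F(x)\,\partial_e(H(x)-H(y))\big\rangle .$$

For (2.6) we use approximate integration by parts as in [KKP]. Put $f_e:=\frac12\langle F\,\partial_eL\rangle$. The left-hand side of (2.6) equals
$$\sum_e\mathbb E\big[\beta^{-1}\partial_ef_e-X_ef_e\big],$$
and $|\partial_e^2f_e|\le CN^{-3/2}\Lambda^C$. Expand $f_e$ and $\partial_ef_e$ around $X_e=0$. Since $\mathbb EX_e=0$ and $\mathbb EX_e^2=1/\beta$, only the remainders survive. Each summand is thus at most $CN^{-3/2}\,\mathbb E[(1+|X_e|^3)\Lambda_e^C]$ in absolute value. There are $O(N^2)$ summands, and (3.1) completes the proof. ∎

The next proof adapts the use of loop equations for optimal local laws by Bourgade, Mody and Pain [BMP] to the measures (2.5).

*Proof of Lemma 2.3.* Fix $H$. By a *curve of height $t$* we mean a non-random continuous function $z=z(x)$ on $I$ with $|z-x|\le4t/c_0$ and $\operatorname{Im}z\ge c_0t/2$. For instance, $x\mapsto x_{it}$ is such a curve. Put
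$$\Theta(x):=u(z)^2+\pi^2\rho(x)^2 .$$
Let $B$ be the supremum of $\mathbb E\langle|\Theta|^2\rangle$ over all curves of all heights $t\in[1,N^{1/5}]$. It is finite, since $|u|\le C\Lambda\le CN$. On every such curve, $\mathbb E\langle|u(z)|^2\rangle\le C+B^{1/2}$.

By (2.1),
$$\mathcal L\ell(z)=-x\Theta+(\theta-1)xu'(z)+O(N^{1/5}\Lambda^2).$$
Apply (2.6) with $L=\ell(z)$ and $F=N\overline\Theta/x$, and divide by $N$. By (2.3) and (2.4),
$$\mathbb E\langle|\Theta|^2\rangle\le\frac Ct\,\mathbb E\Big\langle|\Theta(x)|\Big(1+|u(z)|+\sum_{j=1,2}\big(|u(x_{it_j})|+|u(y_{it_j})|\big)\Big)\Big\rangle+\frac C{t^2}\,\mathbb E\langle1+|u(z)|^2\rangle+CN^{-1/2+\varepsilon}.$$
Young's inequality and $N^{-1/2+\varepsilon}\le t^{-2}$ give $\mathbb E\langle|\Theta|^2\rangle\le Ct^{-2}(1+B^{1/2})$. Taking the supremum, we find $B\le C$. Hence $\mathbb E\langle|\Theta|^2\rangle\le Ct^{-2}$.

With $\omega:=u(z)+i\pi\rho(x)$ we have $\Theta=\omega\,(u(z)-i\pi\rho(x))$. Since $\operatorname{Im}u(z)\le0$, the second factor has modulus at least $\max\{\pi\rho(x),|\omega|\}$. Therefore
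$$\mathbb E\langle|\omega|^2+|\omega|^4\rangle\le Ct^{-2}\tag{3.2}$$
on every curve of height $t$.

By Cauchy's formula, $v_t(x)$ is at most a constant times the mean of $|u(x+\zeta)+i\pi\rho(x)|$ over the boundary of the rectangle $|\operatorname{Re}\zeta|\le2t/c_0$, $c_0t/2\le\operatorname{Im}\zeta\le2t/c_0$. Each map $x\mapsto x+\zeta$ is a curve of height $t$. The lemma follows from (3.2) and Jensen's inequality. ∎

*Proof of Lemma 2.4.* Constants may depend on $S$. Since $\mu$ is a positive measure on $\mathbb R$, $|\psi(x+i\eta)|$ is an increasing function of $|\eta|$. This gives $R_N(it)\ge1$.

Put $t:=2S$, let $I^+$ be the $S/c_0$-neighborhood of $I$, and let $M^+:=\int_{I^+}e^{h_t}$. For $x\in I$, $|s|\le S$ and $y:=\operatorname{Re}x_s$, we have $y\in I^+$, $dy/dx=1+O(1/N)$ and $|\psi(x_s)|\le|\psi(y_{it})|$. By the Cauchy–Schwarz inequality,
$$\sup_{|s|\le S}|A(s)|\le CM^+.\tag{3.3}$$

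For $y\in I^+$, let $J_y$ be the unit subinterval of $I$ whose midpoint is nearest to $y$. Write $w=y_{it}$ and $\eta=\operatorname{Im}w$. By (2.3),
$$\int_{J_y}\log\frac{|\psi(x+i\eta)|^2}{\psi(x)^2}\,dx=\int\!\!\int_{J_y}\log\Big(1+\frac{\eta^2}{(x-\lambda)^2}\Big)dx\,\mu(d\lambda)\le C\int\frac{\mu(d\lambda)}{|w-\lambda|^2}\le C|u(w)| .$$
For $x\in J_y$, we have $|u|\le C|u(w)|$ on the segment from $w$ to $x+i\eta$. Hence $\log|\psi(x+i\eta)|^2\ge h_t(y)-C|u(w)|$, and Jensen's inequality gives
$$\int_{J_y}\psi(x)^2dx\ge\exp\big(h_t(y)-C(1+v_t(y))\big).$$
Integrate over $y\in I^+$. Each $x\in I$ belongs to $J_y$ only for a set of $y$ of bounded measure. A second use of Jensen's inequality yields
$$A(0)\ge cM^+\exp\big(-C\langle1+v_t\rangle_t^+\big),\tag{3.4}$$
where the superscript indicates the Gibbs measure on $I^+$. By (3.3) and (3.4),
$$0\le\log\sup_{|s|\le S}|R_N(s)|\le C\langle1+v_t\rangle_t^+ .$$
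Now apply Lemma 2.3 to $I^+$, with $K$ slightly enlarged. ∎

*Proof of Lemma 2.5.* Let $\Xi:=\log\int_0^1\exp(\sqrt{2\theta}\,g_\tau)\,dx$. By Proposition 3.2, $\Xi$ minus the asserted main terms is tight as $\tau\to\infty$. It therefore suffices to show that $\mathbb E|\Xi-\mathbb E\Xi|\le C$. We use the argument of Dekking and Host [DH].

Let $\Xi'$ be the same expression for the interval $[2,3]$. It is an independent copy of $\Xi$, because $\chi$ vanishes outside $[-1,1]$. Put $\sigma:=\log3$. The process $g_{\tau+\sigma}$ has the law of $x\mapsto\tilde g_\sigma(x)+g_\tau(3x)$, where $\tilde g_\sigma$ is a copy of $g_\sigma$ independent of $g_\tau$. Since $\mathbb E\max_{[0,1]}|\tilde g_\sigma|<\infty$,
$$\Phi(\tau+\sigma)\ge\mathbb E\max\{\Xi,\Xi'\}-C=\Phi(\tau)+\tfrac12\mathbb E|\Xi-\Xi'|-C .$$
On the other hand, $g_{\tau+\sigma}$ also has the law of $g_\tau$ plus an independent centered Gaussian process of variance $\sigma$. Jensen's inequality then gives $\Phi(\tau+\sigma)\le\Phi(\tau)+\theta\sigma$. Hence $\mathbb E|\Xi-\mathbb E\Xi|\le\mathbb E|\Xi-\Xi'|\le C$. ∎
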